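# Hidden Jumps in Regression Surfaces

Claude

*Autonomous unpublished manuscript*

We ask whether the slopes of local least squares planes, fitted over a continuous design in one fixed symmetric window, determine the jumps of a locally bounded regression surface. The answer depends on the shape of the window. A square can miss jumps along circles. An oval (a smooth convex window with positive curvature) never misses a jump along a curve of bounded curvature. For discs and ellipses there is a sharp threshold. Consider surfaces that are $C^\gamma$ away from a locally finite family of $C^s$ curves, with $0<\gamma<1$ and $1\le s\le2$. The slopes determine the jumps if $\gamma>1/s-1/2$, and they can vanish identically in the presence of a jump if $\gamma<1/s-1/2$. Above the threshold we find the optimal stability exponent for these windows. Ellipses are the only ovals that can miss a jump along a closed $C^1$ curve.

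**Key Words:** Edge detection; Identifiability; Jump location curves; Least squares plane; Pompeiu problem; Window shape.

## 1. INTRODUCTION

Many edge detectors reduce an image to a field of estimated gradients and then work only with that field. An edge that is lost in the first step cannot be restored by thresholding or thinning. The detector of Qiu and Yandell (1997) is of this kind. It fits a least squares (LS) plane in a moving window and compares the slopes of neighboring planes. Its authors treat their square window as a convenience and name the ellipse as an alternative (their Remark 5). This article determines when the slopes retain the jumps of the surface, and how this depends on the window.

The statistical theory of local detectors lets the window shrink as the sample grows. Qiu (1998) and Sun and Qiu (2007) developed the local fitting approach, and Kang and Qiu (2014) treated blurred surfaces. Bengs, Eulert, and Holzmann (2019) constructed confidence sets for a jump location curve (JLC), and Henneuse (2024) estimated jump sets under geometric conditions. A shrinking window eventually separates each jump from the continuous variation around it. A given image, however, is analyzed with a window of positive size, and it may have texture at that scale and below.

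Fixed windows have been studied in integral geometry. A nonzero function can have zero mean over every disc, or every circle, of one radius (John 1955; Zalcman 1980; Volchkov 2003). Uniqueness is restored by a suitable second radius or by decay at infinity (Thangavelu 1994; Agranovsky and Kuchment 2009). Volchkov and Volchkov (2013) combined zero means with conditions on first moments. Closest to our question is the work on singularities. For spheres of one radius, singularities at antipodal points may cancel (Quinto 1993). For circles centered on a curve, Stefanov and Uhlmann (2013) showed that a given singularity can be neutralized by others at its mirror points. In those results the canceling object may be any distribution. They do not say whether a jump can be canceled within a bounded or piecewise Hölder surface, and we know of no earlier answer.

We show that a jump along a curve of bounded curvature can be canceled in an oval window only by an unbounded singularity. For a disc and a suitable rougher curve, a continuous texture is enough, and we find the critical smoothness of that texture. For every other oval the two slopes carry independent information, and no closed $C^1$ JLC is lost. Thus squares and ellipses both fail in cases where other windows succeed.

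Section 2 states the results. Section 3 gives examples and a consequence for noisy data, and Section 4 contains some remarks. The theorems are proved in Appendix A.

## 2. JUMPS AND SLOPE FIELDS

A *surface* is a real, measurable, locally bounded function $f$ on $\mathbb R^2$. A *window* $W$ is a convex body symmetric about the origin. It is an *oval* if its boundary is $C^\infty$ with positive curvature. Discs count as ellipses. The LS plane fitted to $f$ over $x+W$ has slope vector

$$v_f(x)=\Sigma^{-1}\int_W u\,f(x+u)\,du,\qquad \Sigma=\int_W uu^{T}du. \tag{2.1}$$

This is the limit of the slopes fitted to pixel averages when the grid is refined and $W$ is fixed.

Arcs are simple and regular. We say that $f$ *jumps at* an interior point $z$ of a $C^1$ arc $\Gamma$ if its limits at $z$ from the two sides of $\Gamma$ exist and differ. It *jumps along* $\Gamma$ if it jumps at every interior point. The jump is *hidden* if $v_f\equiv0$.

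The arc *has a curvature at* $z$ if, as a graph over its tangent at $z$, it has the form $\phi(t)=\kappa t^2/2+o(t^2)$. An arc with bounded curvature (a Lipschitz tangent) has this property almost everywhere. For an oval, $p(e)$ denotes the point of $\partial W$ with outer normal $e$.

**Theorem 1.** *Let $W$ be an oval. Suppose that a surface $f$ jumps at $z\in\Gamma$, that $\Gamma$ has a curvature at $z$, and that $e$ is normal to $\Gamma$ there. Then $v_f$ cannot be $C^2$ near both of the points $z\pm p(e)$. In particular, the jump is not hidden.*

Away from $z$, nothing beyond local boundedness is assumed. The window centered at $z+p(e)$ touches $\Gamma$ at $z$, and its opposite boundary point is $z+2p(e)$. For the slopes to be smooth, $f$ must have a canceling singularity at that point, which we call the *echo* of the jump. On at least one side of $\Gamma$, the echo is logarithmically infinite.

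A rough curve scatters its echo and so weakens it. The next theorem measures this effect.

**Theorem 2.** *Let $1\le s\le2$ and $0<\gamma<1$.*

*(a) Suppose that $\gamma>1/s-1/2$ and $W$ is an oval. Let $f$ be a surface that is locally $C^\gamma$ outside a locally finite union of compact $C^1$ arcs. If $f$ jumps along a $C^s$ arc, then $v_f$ is not $C^2$.*

*(b) Suppose that $\gamma<1/s-1/2$ and $W$ is an ellipse. There are a region $E$, bounded by a simple closed $C^s$ curve, and a function $g$, locally $C^\gamma$ on the whole plane, such that $f=1_E+g$ has $v_f\equiv0$.*

**Remark 1.** Part (a) is an identifiability result. If two surfaces with the stated regularity have the same slope field, their jump magnitudes agree on every $C^s$ arc along which both have one-sided limits. Otherwise their difference would have a hidden jump along a subarc, because such limits are continuous along the arc.

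**Remark 2.** For an elliptic window and a surface that is merely continuous off its JLCs, a $C^s$ JLC can be hidden for every $s<2$, and a JLC of bounded curvature cannot. The bounded curvature condition named by Qiu and Yandell (1997, sec. 1) is therefore the exact dividing line on the Hölder scale.

**Theorem 3.** *Let $W$ be an oval that is not an ellipse. If a surface $f$ jumps along a simple closed $C^1$ curve, then $v_f$ is not $C^3$. If $\partial W$ contains no arc of an ellipse centered at the origin, the same holds for a jump along any $C^1$ arc.*

By Theorems 2(b) and 3, an oval admits a hidden jump along a closed $C^1$ curve if and only if it is an ellipse. The last condition of Theorem 3 holds for every real analytic oval other than an ellipse. An example is $\{u:u_1^2+u_2^2+u_1^4+u_2^4\le1\}$.

Estimated slopes contain errors, so we also ask how large a jump can be hidden approximately. Let $E$ be bounded by a simple closed $C^s$ curve, and let $\Omega$ be a bounded open set containing $\overline E+W$. Define

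$$\Delta(\varepsilon)=\sup\Big\{M\ge0:\ \sup_\Omega|v_{M1_E+g}|\le\varepsilon\ \text{ for some } g \text{ with } \|g\|_{C^\gamma(\mathbb R^2)}\le1\Big\}.$$

**Theorem 4.** *Let $1\le s\le 2$, $0<\gamma<1$, and*

$$\theta=\frac{\gamma+1/2-1/s}{\gamma+3/2}.$$

*The following hold for small $\varepsilon>0$, with positive constants independent of $\varepsilon$.*

*(a) If $W$ is an oval and $\theta>0$, then $\Delta(\varepsilon)\le C\varepsilon^{\theta}\log(1/\varepsilon)$ for every $E$.*

*(b) If $W$ is an ellipse and $\theta'>\theta\ge0$, there is an $E$ with $\Delta(\varepsilon)\ge c\varepsilon^{\theta'}$.*

*(c) If $W$ is an oval other than an ellipse, then $\Delta(\varepsilon)\le C\varepsilon^{\gamma/(\gamma+3)}$ for every $E$, whatever the sign of $\theta$.*

## 3. EXAMPLES

### 3.1 A SQUARE WINDOW

Let $W=[-1,1]^2$, let $E$ be a closed disc inside $(0,1)^2$, and put

$$f(x)=\sum_{i,j\in\mathbb Z}(-1)^{i+j}1_E(x_1-i,x_2-j).$$

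This surface integrates to zero over every horizontal or vertical segment of length 2. By Fubini's theorem, both slopes and the intercept vanish in every window. The surface is piecewise constant and its JLCs are disjoint circles, so Theorem 1 has no analogue for squares.

### 3.2 A STRAIGHT EDGE IN TWO AND THREE DIMENSIONS

Let $J_l$ be the Bessel function of order $l$. For the unit disc, (2.1) becomes

$$v_f=\nabla(K*f),\qquad K(u)=\frac2\pi(1-|u|^2)_+,\qquad \widehat K(\xi)=\frac{8J_2(|\xi|)}{|\xi|^2}. \tag{3.1}$$

Let $j_1<j_2<\cdots$ be the positive zeros of $J_2$. The function $\sum_k\sin(j_kx_1)/j_k$ has zero slopes. Since $j_k=(k+3/4)\pi+O(1/k)$ (Watson 1944, chap. 15), it differs by a continuous function from

$$-\pi^{-1}\operatorname{Im}\{e^{3\pi ix_1/4}\log(1-e^{\pi ix_1})\}.$$

It has a unit jump at $x_1=0$ and the unbounded echo $\pi^{-1}\log|x_1-2|$ at $x_1=2$.

For the unit ball in three dimensions, $J_{5/2}$ replaces $J_2$, and its zeros are $(k+1)\pi+O(1/k)$. The same series is now a sawtooth plus a continuous function. It is locally bounded, jumps across planes, and has zero slopes. Hence Theorem 1 fails in three dimensions.

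### 3.3 THE JUMP DETECTION CRITERION WITH NOISY DATA

Take a circular window and any fixed multiple of the surface in Theorem 2(b). Rescale both, and translate, so that the JLC lies well inside $[0,1]^2$. Observe the pixel averages of the surface on an $n\times n$ grid, with independent $N(0,\sigma^2)$ errors.

Let $S_n=\sum u_1^2\asymp n^2$, where the sum is over the grid offsets in the window. The criterion $\delta_{ij}$ of Qiu and Yandell is the length of a difference of two fitted slope vectors $\hat v$, so $\delta_{ij}\le2\max|\hat v|$. Their threshold for this window is

$$b_n=\hat\sigma\{2\log(1/\alpha_n)/S_n\}^{1/2},$$

where $\hat\sigma$ is a consistent estimator of $\sigma$.

The digital window differs from the disc by a set of area $O(1/n)$, and the weight $u$ varies by $O(1/n)$ within a pixel. Hence $\mathrm E\hat v=O(1/n)$ uniformly. Also $\hat v-\mathrm E\hat v$ is $N(0,\sigma^2S_n^{-1}I)$, so its length exceeds $t\sigma S_n^{-1/2}$ with probability $e^{-t^2/2}$.

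If $\alpha_n\le n^{-9}$, a union bound over the $n^2$ points shows that, with probability tending to one, no point is flagged. This holds however large the jump is. The consistency theorem of Qiu and Yandell does not apply here, because it requires a shrinking window.

## 4. SOME CONCLUDING REMARKS

We have not decided whether a jump can be hidden from an ellipse when $1\le s<2$ and $\gamma=1/s-1/2$ exactly. Our theorems also concern the continuous field (2.1). They do not say how many pixels a digital oval needs before its advantage over a disc appears.

For a disc, keeping the intercept is another remedy. Its Fourier multiplier is $2J_1(|\xi|)/|\xi|$, and $J_1$ and $J_2$ have no common positive zero. The three coefficients together therefore determine a bounded surface almost everywhere. Section 3.1 shows that this remedy fails for a square.

Theorems 1 and 2 also hold for window means in place of slopes. In the proofs, replace the identity behind (A.3) by $1=-(b/\bar b)e^{2ih}+e^{ih}\chi/\bar b$, and use the zeros of $J_1$. In particular, a locally bounded function with zero integral over every unit disc cannot jump along a curve of bounded curvature, but it can jump along a closed $C^s$ curve for each $s<2$.

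## A. APPENDIX

### A.1 PRELIMINARY RESULTS

Let $W$ be an oval and put $\hat u(\xi)=\int u(x)e^{-ix\cdot\xi}dx$. We write $S^d$ for the smooth functions whose derivatives of each order $k$ are $O(|\xi|^{d-k})$ for large $|\xi|$, possibly within a specified cone.

Let $h(\xi)=\max_{u\in W}u\cdot\xi$, so that $\nabla h(e)=p(e)$. Let $r(\xi)$ be the radius of curvature of $\partial W$ at $p(\xi/|\xi|)$. The stationary phase formula for convex bodies (Herz 1962; Hörmander 1990, sec. 7.7) states that, for large $|\xi|$,

$$\chi:=\widehat{1_W}=be^{ih}+\bar be^{-ih},\qquad b-(2\pi r)^{1/2}e^{-3\pi i/4}|\xi|^{-3/2}\in S^{-5/2}. \tag{A.1}$$

The map $f\mapsto\Sigma v_f$ has the Fourier multiplier

$$\mu=-i\nabla\chi=Be^{ih}-\bar Be^{-ih},\qquad B=b\nabla h-i\nabla b. \tag{A.2}$$

For $m\in C_c^\infty$ and bounded $u$, define

$$[m;u]=(2\pi)^{-2}\langle\hat u,m\rangle=\int k_mu,\qquad k_m(x)=(2\pi)^{-2}\int m(\xi)e^{-ix\cdot\xi}d\xi.$$

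A scalar product is understood when $m$ and $u$ are vectors.

Put $b_1=B\cdot\xi/|\xi|$, which equals $bh/|\xi|$ modulo $S^{-5/2}$. The radial component of (A.2) gives $1=\omega e^{2ih}+e^{ih}P\cdot\mu$, where

$$\omega=b_1/\bar b_1\in i+S^{-1},\qquad P=-\xi/(|\xi|\bar b_1)\in S^{3/2}.$$

Hence, for $m$ supported where $|\xi|$ is large,

$$[m;f]=[m\omega e^{2ih};f]+[mPe^{ih};\Sigma v_f]. \tag{A.3}$$

When we study a point of a JLC, we place it at the origin with normal $e_2=(0,1)$. The curve is then locally $x_2=\phi(x_1)$, and we write $p=p(e_2)$. Setting $f=0$ outside a large disc changes neither $f$ near $0$ and $2p$ nor $v_f$ near $p$. So we may assume that $f$ is bounded.

For $a\in C_c^\infty(\{\xi_2>0\})$ and $\lambda\to\infty$, let

$$a_\lambda(\xi)=a(\xi_1/\nu,\xi_2/\lambda),\qquad \lambda^{1/2}\le\nu=o(\lambda).$$

**Lemma 1.** *Let $\sigma\in S^d$ in a cone about $e_2$. Let $t\in\{1,2\}$ and $\alpha\ge0$, and let $V$ be a disc centered at $tp$. For large $\lambda$ and bounded $u$,*

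$$|[a_\lambda\sigma e^{ith};u]|\le C\nu\lambda^{d-\alpha-1/2}\|u\|_{C^\alpha(V)}+C\lambda^{-2}\|u\|_\infty .$$

*Also $|[a_\lambda;u]|\le C\lambda^{-\alpha}\|u\|_{C^\alpha(\mathbb R^2)}$.*

*Proof.* Let $k$ be the kernel of $a_\lambda\sigma e^{ith}$. On the support of $a_\lambda$, $\nabla h$ tends uniformly to $p$. Outside any fixed neighborhood of $tp$, each integration by parts in $k(x)$ therefore gains a factor $O((\nu|x-tp|)^{-1})$. At a cost $C\lambda^{-2}\|u\|_\infty$, we may multiply $u$ by a smooth cutoff supported in $V$, and so assume $u\in C^\alpha(\mathbb R^2)$.

Next insert a smooth annular frequency cutoff at scale $\lambda$ that equals one on the support of $a_\lambda$. All moments of its kernel vanish, so it replaces $u$ by a function bounded by $C\lambda^{-\alpha}\|u\|_{C^\alpha}$. The second assertion follows, because $\|k_{a_\lambda}\|_1=\|k_a\|_1$. For the first, it remains to prove $\|k\|_1\le C\nu\lambda^{d-1/2}$.

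We use the angular decomposition of Seeger, Sogge, and Stein (1991). Take $\zeta\in C_c^\infty(-1,1)$ with $\sum_{l\in\mathbb Z}\zeta(y-l)=1$, and split the multiplier by the factors $\zeta(\lambda^{1/2}\xi_1/\xi_2-l)$. Only $|l|\le C\nu\lambda^{-1/2}$ contribute. In piece $l$ substitute

$$\xi=(\lambda^{1/2}(\eta_1+l\eta_2),\ \lambda\eta_2).$$

The amplitude is supported in a fixed compact subset of $\{\eta_2>0\}$, and all its derivatives are $O(\lambda^d)$. The phase is $t\lambda\eta_2\,h(\lambda^{-1/2}(l+\eta_1/\eta_2),1)$. By Taylor's formula for $h(\cdot,1)$ at $l\lambda^{-1/2}$, it is a linear function of $\eta$ plus a function with uniformly bounded derivatives of each order. Linear substitutions and linear phases preserve the $L^1$ norm of the kernel. Each piece thus contributes $O(\lambda^d)$. ∎

**Lemma 2.** *Let a bounded $f$ jump at the origin across a $C^s$ arc, $1\le s\le2$. Take $a\ge0$ with $a(0,1)>0$. One can choose $\nu\le\lambda^{1/s}\log\lambda$, with $\lambda^{1/2}\le\nu=o(\lambda)$, so that $[a_\lambda;f]$ has a nonzero limit.*

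*Proof.* If $s>1$, take $\nu=\lambda^{1/s}\log\lambda$. If $s=1$, use $\phi(t)=o(t)$ and let $\nu/\lambda$ tend to zero sufficiently slowly. In both cases $\lambda\phi(y_1/\nu)\to0$ for each $y_1$.

Let $M$ be the jump. Then $f(y_1/\nu,y_2/\lambda)$ converges boundedly almost everywhere to a constant plus $M1_{\{y_2>0\}}$. Therefore

$$[a_\lambda;f]\to\frac{M}{2\pi i}\int a(0,\eta)\frac{d\eta}\eta\ne0.\qquad∎$$

### A.2 PROOF OF THEOREM 1

The factor $i$ in $\omega$ turns a step into a logarithm. This effect of a quarter-period phase shift is familiar from the focusing of waves (Friedlander 1958).

Suppose that $v_f$ is $C^2$ near both points. After a rotation through $\pi$ if necessary, we have $\kappa\le0$. Take $\nu=\lambda^{1/2}$, and define

$$F_\lambda(y)=f(\lambda^{-1/2}y_1,\lambda^{-1}y_2),\qquad G_\lambda(y)=f\big(2p+(\lambda^{-1/2}y_1,\lambda^{-1}y_2)\big).$$

Then $F_\lambda$ converges boundedly almost everywhere to $F=\text{const}+M1_{\{y_2>\kappa y_1^2/2\}}$, with $M\ne0$. Along a subsequence, $G_\lambda$ converges weak* in $L^\infty$ to a bounded real function $G$.

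Apply (A.3) with $m=a_\lambda$. The last term is $O(\lambda^{-1/2})$ by Lemma 1. Put $\xi=(\lambda^{1/2}\eta_1,\lambda\eta_2)$ and $r=r(e_2)=\partial_1^2h(e_2)>0$. Taylor's formula gives

$$\omega(\xi)e^{2i(h(\xi)-p\cdot\xi)}\to ie^{ir\eta_1^2/\eta_2},$$

with all derivatives, on the support of $a$. The corresponding kernels converge in $L^1$, so $[a;F]=[iae^{ir\eta_1^2/\eta_2};G]$ for every $a$. That is,

$$\widehat G=-ie^{-ir\eta_1^2/\eta_2}\widehat F\quad\text{on }\{\eta_2>0\}. \tag{A.4}$$

Let $\Phi_\kappa$ be the Fourier transform of the measure $dt$ on the parabola $(t,\kappa t^2/2)$. On $\{\eta_2>0\}$ we have $\widehat F=M\Phi_\kappa/(i\eta_2)$, $\Phi_0=2\pi\delta(\eta_1)$, and

$$\Phi_\kappa=\Big(\frac{2\pi}{|\kappa|\eta_2}\Big)^{1/2}\exp\Big(\frac{\pi i}4-\frac{i\eta_1^2}{2|\kappa|\eta_2}\Big)\qquad(\kappa<0).$$

In both cases $e^{-ir\eta_1^2/\eta_2}\Phi_\kappa=q^{-1/2}\Phi_{\kappa/q}$, where $q=1+2r|\kappa|$. So (A.4) gives $\widehat G=-Mq^{-1/2}\Phi_{\kappa/q}/\eta_2$.

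The Fourier transform of $\log|y|$ on the line equals $-\pi/|\eta|$ away from zero. Hence the transform of

$$T(y)=G(y)-\frac{M}{\pi\sqrt q}\log\Big|y_2-\frac{\kappa y_1^2}{2q}\Big|$$

vanishes for $\eta_2>0$. As $T$ is real, it also vanishes for $\eta_2<0$. A tempered distribution supported on $\{\eta_2=0\}$ is annihilated by a power of $\eta_2$. Therefore $T$ is a polynomial in $y_2$ for almost every $y_1$. This is impossible, because $G$ is bounded and $M\neq0$. ∎

### A.3 PROOF OF THEOREM 2(a)

Suppose that $v_f$ is $C^2$, and let $\mathcal L$ be the union of arcs in the hypothesis. Write part of the $C^s$ arc as $z(t)=(t,\phi(t))$. Let $w(\tau)$ be the point on the upper half of $\partial W$ where the tangent has slope $\tau$. Then $w$ is smooth, $w'(\tau)=w_1'(\tau)(1,\tau)$, and $w_1'\ne0$. The echo of $z(t)$ is located at

$$y(t)=z(t)+2w(\phi'(t)).$$

Suppose that $y(t)\notin\mathcal L$ for some $t$. Move $z(t)$ to the origin as in Section A.1, and choose $a$ and $\nu$ as in Lemma 2. By (A.3) and Lemma 1,

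$$|[a_\lambda;f]|\le C(\nu\lambda^{-\gamma-1/2}+\nu\lambda^{-1}+\lambda^{-2})\to0,$$

which contradicts Lemma 2.

Thus $y(t)\in\mathcal L$ for every $t$. By Baire's theorem, $y$ maps some interval into a single arc. On a smaller interval, $G(y(t))=0$ for a $C^1$ function $G$ with $\nabla G\neq0$. There are two cases.

*Case 1: $\nabla G(y(t_0))\cdot(1,\phi'(t_0))\ne0$ for some $t_0$.* By the implicit function theorem, the equation $G(z(t)+2w(\tau))=0$ has a locally unique $C^1$ solution $\tau(t)$ near $(t_0,\phi'(t_0))$. Since $\phi'$ is continuous, it equals this solution near $t_0$.

*Case 2: $\nabla G(y(t))\cdot(1,\phi'(t))=0$ throughout.* Now $y(t)$ determines $\phi'(t)$, and hence $z(t)$. So $y$ is injective. Also $\partial_2G(y(t))\ne0$, so $\{G=0\}$ is locally a graph over the first axis. On a smaller interval, $y_1(t)=t+2w_1(\phi'(t))$ is therefore continuous and injective. It is then monotone and differentiable almost everywhere. Since $w_1'\neq0$, $\phi'$ is differentiable almost everywhere on that interval.

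In both cases the arc has a curvature at some point. This contradicts Theorem 1. ∎

### A.4 PROOF OF THEOREM 2(b)

We first construct a curve that spends little length near any circle of integer radius. The argument uses the local nondeterminism method of Berman (1973) and Pitt (1978). Arc length is denoted by $\ell$.

**Lemma 3.** *Let $1\le s\le2$ and $0<\beta<1/s$. There is a simple closed $C^s$ curve $\Gamma$ such that, for every integer $R\ge1$,*

$$\ell\{z\in\Gamma:\ \big||z-x|-R\big|\le\varepsilon\}\le C_R\,\varepsilon^\beta\qquad(x\in\mathbb R^2,\ \varepsilon>0).$$

*Proof.* Choose $H$ with $s<H<1/\beta$. With independent standard normal coefficients, put

$$X(t)=Z_0+\sum_{k\ge1}k^{-H-1/2}(Z_k\cos kt+Z_k'\sin kt).$$

Almost surely, the block $2^j\le k<2^{j+1}$ has supremum $O(j2^{-jH})$ (Kahane 1985, chap. 6). Bernstein's inequality then gives $X\in C^s$. Our curve is $z(t)=e^{X(t)}u_t$, where $u_t=(\cos t,\sin t)$.

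*Conditional variances.* Suppose that $t_1,\dots,t_m$ are at circular distance at least $d$ from $t$. Take a smooth bump $\zeta$, dilated to scale $d$, with $\zeta(t)=1$ and $\zeta(t_i)=0$. Its cosine and sine coefficients $c_k,c_k'$ are $O(d(1+kd)^{-N})$ for every $N$. The variable

$$Z=c_0Z_0+\sum_{k\ge1}k^{H+1/2}(c_kZ_k+c_k'Z_k')$$

has variance at most $Cd^{-2H}$, and $\operatorname{cov}(Z,X(t'))=\zeta(t')$ for all $t'$. For any linear combination $Y_0$ of the $X(t_i)$, we get $\operatorname{cov}(Z,X(t)-Y_0)=1$. The Cauchy–Schwarz inequality yields

$$\operatorname{var}\{X(t)\mid X(t_1),\dots,X(t_m)\}\ge cd^{2H}. \tag{A.5}$$

*Rays that cross the annulus.* Fix integers $L,R\ge1$, a center $x$, and $\varepsilon\le1/2$. Put $w(z)=(z-x)/|z-x|$. Let $A_t$ be the set of $y\in[-L,L]$ for which $z=e^yu_t$ satisfies

$$\big||z-x|-R\big|\le\varepsilon\quad\text{and}\quad|w(z)\cdot u_t|>1/(4L).$$

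The function $\rho\mapsto|\rho u_t-x|$ is convex, with derivative $w\cdot u_t$. Hence $A_t$ has measure at most $C_L\varepsilon$.

Let $Y$ be the measure of $\{t:X(t)\in A_t\}$, and write $\mathrm EY^q$ as an integral over $t_1,\dots,t_q$. By (A.5), given the earlier values, the probability that $X(t_q)\in A_{t_q}$ is at most $\min(1,C\varepsilon d^{-H})$. Here $d$ is the distance from $t_q$ to the earlier points, with $d=1$ if there are none. Since $H>1$, the integral of this bound over $t_q$ is at most $Cq\varepsilon^{1/H}$. By induction $\mathrm EY^q\le C_q\varepsilon^{q/H}$, so

$$\Pr(Y>\varepsilon^\beta)\le C_q\varepsilon^{q(1/H-\beta)}.$$

Restrict to dyadic $\varepsilon$ and $x\in\varepsilon\mathbb Z^2$. Only $O(\varepsilon^{-2})$ centers can give $Y>0$. Take $q$ large and apply the Borel–Cantelli lemma. Almost surely, for every $L$ and $R$, we have $Y\le\varepsilon^\beta$ at all these centers once $\varepsilon$ is small. Fix such a realization, and take $L\ge\max(\|X\|_\infty,\|X'\|_\infty)$.

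*Rays nearly tangent to the annulus.* At the remaining parameters for which $z(t)$ lies in the annulus, $|w\cdot u_t|\le1/(4L)$. There

$$\Big|\frac d{dt}|z(t)-x|\Big|=e^{X(t)}\,|X'(t)\,w\cdot u_t+w\cdot u_t'|\ge e^{-L}/2.$$

This derivative is uniformly continuous where $|z(t)-x|\ge1/4$, uniformly in $x$. Divide $[0,2\pi]$ into a fixed number of sufficiently short intervals. On each interval containing such a parameter, the derivative has constant sign and modulus at least $e^{-L}/4$. These parameters therefore have measure $O(\varepsilon)$.

Finally, $|z'|$ is bounded, and every annulus of half-width $\varepsilon/4$ lies in one of half-width $\varepsilon$ centered in $\varepsilon\mathbb Z^2$. This proves the bound for small $\varepsilon$. Enlarging $C_R$ covers the rest. ∎

Summing over dyadic annuli gives, for $\lambda\ge1$,

$$\int_\Gamma\big(1+\lambda\big||z-x|-R\big|\big)^{-2}d\ell(z)\le C_R\lambda^{-\beta}. \tag{A.6}$$

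Next we compare a sum over the zeros $j_k$ of $J_2$ with an integral.

**Lemma 4.** *Fix $w\in C_c^\infty(1/2,2)$, $l\in\{0,1\}$, and an integer $R\geq1$. Put $F(\rho)=w(\rho/\lambda)J_l(\rho t)$. For $\lambda\ge1$ and $0\le t\le R$,*

$$\Big|\pi\sum_kF(j_k)-\int_0^\infty F\Big|\le C\lambda^{-1}+C\lambda^{1/2}\sum_{m=1}^R(1+\lambda|t-2m|)^{-2}.$$

*Proof.* We may assume that $\lambda$ is large. Hankel's expansion (Watson 1944, chap. 7) gives $J_l(\rho)=A_l(\rho)e^{i\rho}+\overline{A_l(\rho)}e^{-i\rho}$ for $l=0,1,2$. Here $A_l$ is a nonzero multiple of $\rho^{-1/2}$ modulo $S^{-3/2}$.

Put $\Theta(\rho)=\rho+\arg A_2(\rho)+\pi/2$, so that $\Theta'\in1+S^{-2}$. The large zeros of $J_2$ are the points where $\Theta\in\pi\mathbb Z$. Poisson summation in the variable $\Theta/\pi$ gives

$$\pi\sum_kF(j_k)=\sum_{m\in\mathbb Z}\int F\,\Theta'e^{2im\Theta}d\rho.$$

First apply this with $w(\rho/\lambda)e^{i\tau\rho}$ in place of $F$, where $|\tau|\le R$.

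- The term $m=0$ differs from $\int F$ by $O(\lambda^{-1})$.
- For $0<|m|\le R$, the $k$th derivative of $w(\rho/\lambda)\Theta'e^{2im(\Theta-\rho)}$ is $O(\lambda^{-k})$. The term is therefore $O(\lambda(1+\lambda|\tau+2m|)^{-2})$.
- For $|m|>R$, we have $|\tau+2m\Theta'|\ge|m|/2$. Two integrations by parts give $O(\lambda^{-1}m^{-2})$.

These bounds depend on $w$ only through $\|w\|_{C^2}$. If $t\ge1$, Hankel's expansion writes the original $F$ as $\lambda^{-1/2}$ times a sum of two such functions, with $\tau=\pm t$ and amplitudes bounded in $C^2$. If $t\le1$, use

$$J_l(\rho t)=\frac1{2\pi}\int_0^{2\pi}e^{i\rho t\sin y-ily}dy.$$

Then $|\tau|\le1$, and the total error is $O(\lambda^{-1})$. ∎

We can now build the surface. By a linear change of coordinates, we may take $W$ to be the unit disc. Choose $\beta$ with $\gamma+1/2<\beta<1/s$, and let $E$ be the region inside the curve of Lemma 3. Define

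$$U(\rho,x)=\rho\int_EJ_0(\rho|x-z|)\,dz.$$

Take $\psi\in C_c^\infty(1/2,2)$, real, with $\sum_\lambda\psi(\rho/\lambda)=1$ for $\rho\ge1$, where $\lambda=1,2,4,\dots$. Put

$$u_\lambda=\frac1{2\pi}\int\psi(\rho/\lambda)U(\rho,\cdot)\,d\rho,\qquad f_\lambda=\frac12\sum_k\psi(j_k/\lambda)U(j_k,\cdot),\qquad g_\lambda=f_\lambda-u_\lambda.$$

Then $\hat u_\lambda=\psi(|\xi|/\lambda)\widehat{1_E}$. Hence $1_E=u_0+\sum_\lambda u_\lambda$ in $L^2$, with $u_0$ smooth. Each $U(j_k,\cdot)$ is a superposition of plane waves with $|\xi|=j_k$, so $f_\lambda$ has zero slopes by (3.1).

Let $n(z)$ be the outer normal of $\Gamma$. The divergence theorem gives

$$U(\rho,x)=\int_\Gamma J_1(\rho|z-x|)\frac{(z-x)\cdot n(z)}{|z-x|}\,d\ell,\qquad \nabla_xU(\rho,x)=-\rho\int_\Gamma J_0(\rho|z-x|)\,n(z)\,d\ell.$$

Let $x$ range over a fixed disc $V$, and choose $R$ larger than all the distances $|z-x|$. Apply Lemma 4 under these integrals, with $w(y)=\psi(y)$ and $w(y)=y\psi(y)$ respectively. By (A.6) and $\beta<1$, we obtain $|g_\lambda|\le C\lambda^{1/2-\beta}$ and $|\nabla g_\lambda|\le C\lambda^{3/2-\beta}$ on $V$. Therefore

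$$\|g_\lambda\|_{C^\gamma(V)}\le C\lambda^{\gamma+1/2-\beta}. \tag{A.7}$$

The exponent is negative, so $g=-u_0+\sum_\lambda g_\lambda$ is locally $C^\gamma$. For dyadic $\Lambda$,

$$f^\Lambda:=1_E-u_0+\sum_{\lambda\le\Lambda}g_\lambda=\sum_{\lambda\le\Lambda}f_\lambda+\sum_{\lambda>\Lambda}u_\lambda. \tag{A.8}$$

The first sum on the right has zero slopes. The second tends to zero in $L^2$, so its slopes tend to zero uniformly. Since $f^\Lambda\to1_E+g$ locally uniformly, $v_{1_E+g}\equiv0$. ∎

### A.5 PROOF OF THEOREM 3

Write $\wedge$ for the determinant of two vectors. By (A.2),

$$B\wedge\mu=-(B\wedge\bar B)e^{-ih},\qquad B\wedge\bar B=i\nabla h\wedge\nabla|b|^2+\nabla b\wedge\nabla\bar b.$$

Let $Q=r\,(h/|\xi|)^3$. This depends only on the polar angle $\vartheta$, and primes will denote derivatives in $\vartheta$. By (A.1), $|b|^2=2\pi Qh^{-3}$ modulo $S^{-4}$. Since $\nabla h\wedge\nabla Q=hQ'/|\xi|^2$,

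$$B\wedge\bar B=\frac{2\pi iQ'}{h^2|\xi|^2}\quad\text{modulo }S^{-5}.$$

In a small cone about a direction with $Q'\ne0$, we may divide by this expression. We obtain $1=e^{ih}\widetilde P\cdot\mu$ with $\widetilde P\in S^{5/2}$. If that direction is $e_2$, then

$$[a_\lambda;f]=[a_\lambda\widetilde Pe^{ih};\Sigma v_f]. \tag{A.9}$$

Suppose that $v_f$ is $C^3$. By Lemma 1, the right side is $O(\nu/\lambda)=o(1)$. Lemma 2 then shows that $f$ cannot jump at any point of a $C^1$ arc whose normal has $Q'\neq0$.

It remains to identify where $Q$ is constant, which is a classical characterization of ellipses (see Petty 1985). On the unit circle, $r=h+h''$, and differentiation gives

$$(h^2)'''+4(h^2)'=2Q'/h^2.$$

If $Q'=0$ on an interval, then $h^2=c_0+c_1\cos2\vartheta+c_2\sin2\vartheta$ there, with $c_0^2-c_1^2-c_2^2=Q>0$. So $h^2$ agrees on that sector with a positive definite quadratic form. The corresponding part of $\partial W$ is an arc of a centered ellipse.

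If $W$ is not an ellipse, it follows that $Q'\ne0$ in some direction. Every direction is normal to a closed $C^1$ curve at some point, which proves the first assertion.

Under the further hypothesis, the zero set of $Q'$ contains no interval. The normal along a JLC is continuous and lies in that set, so it is constant. The arc is then a segment, which Theorem 1 excludes. ∎

### A.6 PROOF OF THEOREM 4

Let $f=M1_E+g$ be as in the definition of $\Delta(\varepsilon)$. Place the origin at a highest point of $\overline E$. Then $p\in\Omega$ and $2p\notin\overline E$. Apply Lemma 2 to $1_E$ and the second part of Lemma 1 to $g$. For large $\lambda$,

$$|[a_\lambda;f]|\ge cM-C\lambda^{-\gamma}.$$

*(a)* By (A.3) and Lemma 1,

$$|[a_\lambda;f]|\le C\nu\lambda^{-1/2}(\lambda^{-\gamma}+\varepsilon\lambda^{3/2})+C\lambda^{-2}(1+M).$$

Absorb the term containing $M$, use $\nu\le\lambda^{1/s}\log\lambda$, and take $\lambda=\varepsilon^{-1/(\gamma+3/2)}$.

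*(c)* Choose the vertical direction so that $Q'\ne0$ there. Using (A.9) in place of (A.3), with $\nu\le\lambda$, gives $M\le C(\lambda^{-\gamma}+\varepsilon\lambda^3)$. Take $\lambda=\varepsilon^{-1/(\gamma+3)}$.

*(b)* Again take $W$ to be the unit disc. Choose $0<\beta<1/s$ with

$$0<\frac{\gamma+1/2-\beta}{\gamma+3/2}\le\theta',$$

and use the construction of Section A.4. Relations (A.6)–(A.8) hold for every such $\beta$.

Define $K_\lambda$ by $\widehat K_\lambda=\psi(|\xi|/\lambda)\widehat K$. Fix $u$, and let $d=\big||u|-1\big|$. On the side of the unit circle containing $u$, $K$ is a polynomial. At $u-y$ it differs from that polynomial by at most $C|y|(1+|y|)1_{\{|y|\ge d\}}$. The kernel of $\psi(|\xi|/\lambda)$ annihilates polynomials and is $O(\lambda^2(1+\lambda|y|)^{-N})$ for every $N$. Hence

$$|K_\lambda(u)|\le C\lambda^{-1}(1+\lambda d)^{-2}.$$

By (3.1), the divergence theorem, and (A.6) with $R=1$,

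$$|v_{u_\lambda}(x)|=\Big|\int_\Gamma K_\lambda(x-z)\,n(z)\,d\ell\Big|\le C\lambda^{-1-\beta}.$$

So the slopes of $f^\Lambda$ in (A.8) are $O(\Lambda^{-1-\beta})$.

Multiply $f^\Lambda-1_E$ by a fixed smooth compactly supported cutoff that equals one on $\Omega+W$. This does not change the slopes on $\Omega$. By (A.7), the product has $C^\gamma$ norm at most $C_1\Lambda^{\gamma+1/2-\beta}$. Dividing the whole surface by this number gives

$$\Delta(C\Lambda^{-\gamma-3/2})\ge C_1^{-1}\Lambda^{-(\gamma+1/2-\beta)}$$

for every dyadic $\Lambda$. Since $\Delta$ is nondecreasing, (b) follows. ∎
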